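# THE MAXIMUM PRINCIPLE UNDER MERELY DIFFERENTIABLE STATE CONSTRAINTS AND BAIRE CATEGORY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the maximum principle under a state constraint $g(t,x(t))\le0$, where $g$ is continuous and $g(t,\cdot)$ is differentiable with bounded, possibly discontinuous, gradient. For free right end point, the direction of the measure multiplier can be taken in an upper semicontinuous convex-valued map which reduces to the classical gradient at a residual set of times. Conversely, each such map is produced by a constraint under which all of its normal extremals are optimal to first order. We then consider control-affine problems with strongly convex integrand, unconstrained controls, fixed initial state, free final state and a first order constraint $g(t,x(t))\le\alpha(t)$. For a residual set of continuous bounds $\alpha$ that are inactive at the initial time, all global and all strict local minimizers satisfy the maximum principle with classical gradients. In one such problem it fails for every $\alpha$ in a ball of $C^2$.

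2020 Mathematics Subject Classification: 49K15, 49J52, 54E52.

Key words and phrases: necessary conditions, state constraints, differentiable data, Baire category.

## 1. Introduction

The necessary conditions of Clarke [3] and of Vinter and Pappas [12] for the problem

$$\begin{array}{ll}\text{minimize}&\psi(x(T))\\ \text{subject to}&x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\\&x(t_0)\in C_0,\qquad g(t,x(t))\le0\quad\forall t\in[t_0,T]\end{array}\tag{1}$$

are written with generalized gradients. These sets may be large even when the data are everywhere differentiable. Kim [9] proposed that classical derivatives can then be used throughout, as they can for finitely many constraints by Halkin's theorem [8].

The argument of [9] uses a first order expansion of $g$ uniformly in $t$. Differentiability does not provide this, and the intended conclusion is false (Example 2.1). Other multiplier rules for infinitely many differentiable constraints assume uniformity [1, 10]. Sussmann's maximum principle [11] builds it into the definition of a set-valued derivative, the variational generator. We ask what differentiability gives without uniformity, and obtain two answers.

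The first concerns an arbitrary problem (1), under hypotheses i)–iv) below. The constraint always has a generator which is single-valued at a residual set of times, and the maximum principle holds with it (Theorem 3.2). *Every* upper semicontinuous convex-valued map with this property occurs, and all of its values are needed (Theorem 3.3). Under a Slater condition, this characterizes the processes which are optimal to first order for some constraint with prescribed first order data (Corollary 3.4). For differentiable trajectories and nonatomic multipliers, the constraint can be taken Lipschitz and differentiable in $(t,x)$.

The second answer is that the classical principle is *generically true* for the regular problems defined in Section 2. If the constraint is $g\le\alpha(t)$, it holds for a residual set of continuous $\alpha$, with no continuity assumed of any derivative in $x$ (Theorem 3.5). Continuous bounds cannot be replaced by $C^2$ bounds here (Theorem 3.6).

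For a given generator, Theorem 3.2 is in substance known from [6] and [11]. We include its short proof because we need it for first order optimality. Our contribution is the description of the generators which occur, the converse, and Theorems 3.5 and 3.6. Differentiable functions with large generalized gradients are constructed in [5] and [2, Appendix A], but a large generalized gradient does not by itself prevent a classical multiplier. Perturbation of the bound was used to derive necessary conditions by Clarke and Loewen [4]. Estimates of the multiplier of a first order constraint go back to Hager [7].

The idea behind Theorem 3.5 is that, in a regular problem, the only possible classical multiplier is a function of the first Baire class of the optimal control. The classical principle is therefore a $G_\delta$ property, and penalization shows that it holds for a dense set of bounds.

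## 2. Statement of problem and preliminaries

Write $I=[t_0,T]$, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The closed unit ball is $\mathbb B$, and $K$ denotes constants which may change from line to line. In problem (1) we suppose that

i) $\psi:\mathbf R^n\to\mathbf R$ is differentiable and $C_0$ is convex;

ii) $U$ is measurable, with nonempty closed values in a complete separable metric space;

iii) $f$ is measurable in $t$, continuous in $u$ and differentiable in $x$, and $f$, $f_x$ are bounded when $x$ is bounded;

iv) $g$ belongs to the class $\mathcal D$ of continuous functions on $I\times\mathbf R^n$ such that each $g(t,\cdot)$ is differentiable and $g_x$ is bounded.

Fix a feasible process $(\bar x,\bar u)$ and set

$$A(t)=f_x(t,\bar x(t),\bar u(t)),\qquad a(t)=g_x(t,\bar x(t)),\qquad S=\{t\mid g(t,\bar x(t))=0\}.$$

We call $S$ the contact set. The function $a$ is of the first Baire class, being a pointwise limit of continuous difference quotients.

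For another process $(x,u)$ put $y=x-\bar x$ and $d=|y(t_0)|+\operatorname{meas}\{u\ne\bar u\}$. By Gronwall's lemma, $\|y\|_\infty+\|y'\|_1\le Kd$ for small $d$. We call $(\bar x,\bar u)$ *stationary*, or optimal to first order, if for each $\varepsilon>0$ all feasible processes with sufficiently small $d$ satisfy

$$\psi(x(T))\ge\psi(\bar x(T))-\varepsilon d.$$

Local minimizers are always understood with respect to the uniform norm of the state. They are stationary.

A *field* is a map $\Gamma:I\rightsquigarrow\mathbf R^n$ with nonempty convex values and compact graph. Put $\sigma(t,y)=\max_{\xi\in\Gamma(t)}\langle\xi,y\rangle$. The field is *thin* if it is single-valued on a dense set. Since $\operatorname{diam}\Gamma$ is upper semicontinuous, this means that each open set $\{\operatorname{diam}\Gamma<\varepsilon\}$ is dense. Adapting [11], we call $\Gamma$ a *generator* of $g$ if

$$\limsup_{s\to t,\ h\to0^+}\frac{g(s,\bar x(s)+hy)-g(s,\bar x(s))}{h}\le\sigma(t,y)\qquad\forall(t,y).\tag{2}$$

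Here $s=t$ is allowed, so that $a(t)\in\Gamma(t)$.

A *$\Gamma$-multiplier* consists of a number $c\ge0$, a positive measure $\mu$ on $S$ with $c+\|\mu\|>0$, a Borel function $\nu$ with $\nu(t)\in\Gamma(t)$ $\mu$-a.e., and an absolutely continuous $p$, such that $q(t)=p(t)+\int_{[t_0,t]}\nu\,d\mu$ satisfies

$$\begin{gathered}-p'=A^*q\ \text{ a.e.},\qquad q(T)=-c\nabla\psi(\bar x(T)),\\ p(t_0)\in N_{C_0}(\bar x(t_0)),\qquad\langle q,\bar x'\rangle=\max_{u\in U(t)}\langle q,f(t,\bar x,u)\rangle\ \text{ a.e.}\end{gathered}\tag{3}$$

It is *normal* if $c=1$ and *classical* if $\nu=a$. If the first line of (3) holds and $y'=Ay+v$, integration by parts gives

$$c\langle\nabla\psi(\bar x(T)),y(T)\rangle+\int_I\langle\nu,y\rangle\,d\mu=-\langle p(t_0),y(t_0)\rangle-\int_I\langle q,v\rangle\,dt.\tag{4}$$

EXAMPLE 2.1. When $S\neq\emptyset$, the printed conclusion of [9, Theorem 3.2] is satisfied by $c=0$, $p=0$, $\nu=0$. Its proof asserts more, namely $c=1$. This can fail.

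Take $I=[-1,1]$, $C_0=\mathbf R$, $x'=t^-u$, $|u|\le1$ and $\psi(x)=x+x^2$. Let $g(t,x)=x+t^2\phi(x/t^2)$ and $g(0,x)=x$, where $\phi\in C_c^\infty(-2,0)$ and $\phi(-1)=2$. Then $g$ is differentiable in $(t,x)$.

A feasible arc equals a constant $\xi$ on $[0,1]$, and the constraint at $t=\sqrt{|\xi|}$ excludes $-1\le\xi<0$. Thus $(\bar x,\bar u)=(0,0)$ is optimal. The hypotheses of [9] hold, with $a=1$ and $\bar w=-1$. If $c=1$ and $\nu\ge0$, then $q\le-1$, which contradicts the maximum condition on $(-1,0)$.

LEMMA 2.2. *Every $g\in\mathcal D$ has a thin generator.*

*Proof.* Let $D_h(s,y)$ be the quotient in (2), and set

$$\epsilon_k(s)=\sup_{h\le1/k,\ |y|=1}|D_h(s,y)-\langle a(s),y\rangle|,$$

$$\Gamma(t)=\bigcap_k\Gamma_k(t),\qquad\Gamma_k(t)=\overline{\operatorname{co}}\bigcup_{|s-t|<1/k}\big(a(s)+\epsilon_k(s)\mathbb B\big).$$

For $s$ near $t$ we have $\Gamma(s)\subset\Gamma_k(t)$, so $\Gamma$ is a field. The left side of (2) is bounded by the support function of each of the decreasing compact sets $\Gamma_k(t)$. Hence $\Gamma$ is a generator.

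Fix $\varepsilon>0$. The closed sets

$$E_k=\{s\mid|D_h(s,y)-D_{h'}(s,y)|\le\varepsilon\ \text{ for }h,h'\le1/k,\ |y|=1\}$$

cover $I$. By Baire's theorem, every interval has an open subinterval contained in some $E_k$. Shrink it so that $D_{1/k}(\cdot,y)$ oscillates by at most $\varepsilon$ on it, for all $|y|=1$. There $\epsilon_k\le\varepsilon$ and $a$ oscillates by at most $3\varepsilon$. Therefore $\operatorname{diam}\Gamma\le5\varepsilon$ on this subinterval. □

Let $\mathcal W$ be the convex hull of the set of solutions of

$$w'=Aw+f(t,\bar x,u)-f(t,\bar x,\bar u),\qquad w(t_0)\in C_0-\bar x(t_0),$$

where $u$ ranges over the controls.

LEMMA 2.3. *For $w\in\mathcal W$ and small $h>0$ there are processes $(x_h,u_h)$ with $x_h(t_0)\in C_0$, $d\le Kh$ and $\|x_h-\bar x-hw\|_\infty=o(h)$.*

*Proof.* Let $w$ correspond to controls $u^l$ with weights $\lambda_l$, and put $v=w'-Aw$. Divide $I$ into $N$ equal intervals. On each of them let $u_h=u^l$ on consecutive subintervals of relative length $h\lambda_l$, and let $u_h=\bar u$ elsewhere. For $N=N(h)$ large, the primitive of $f(t,\bar x,u_h)-f(t,\bar x,\bar u)-hv$ vanishing at $t_0$ is bounded by $h^2$.

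Start from $\bar x(t_0)+hw(t_0)$. Then $\|x_h-\bar x\|_\infty\le Kh$. The remainder

$$f(t,x_h,u_h)-f(t,\bar x,u_h)-A(x_h-\bar x)$$

is $O(h)$ on $\{u_h\ne\bar u\}$, a set of measure at most $h$. Elsewhere it is $o(h)$ in $L^1$, by dominated convergence. Gronwall's lemma ends the proof. □

We now introduce the *regular problem* $Q(\alpha)$:

$$\begin{array}{ll}\text{minimize}&J(u)=\psi(x(T))+\int_IL(t,x,u)\,dt,\qquad u\in L^2(I;\mathbf R^m),\\ \text{subject to}&x'=f_0(t,x)+B(t,x)u,\quad x(t_0)=x_0,\quad g(t,x(t))\le\alpha(t)\ \ \forall t\in I.\end{array}$$

For this problem the hypotheses are the following.

(R1) $\psi,L,f_0,B,g$ are continuous, and differentiable in $x$ with bounded derivatives. Moreover $f_0$ and $B$ are bounded, and $B$ is Lipschitz in $(t,x)$.

(R2) $L_u$ exists and is continuous, $|L_u|\le K(1+|u|)$, and $L-\gamma|u|^2$ is convex in $u$ for some $\gamma>0$.

(R3) The constraint is of first order: there is a bounded Lipschitz map $e(t,x)$ such that $\langle g_x,Be\rangle\ge1$ wherever $|g|\le2$.

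The bound ranges over the open set

$$\mathcal A=\{\alpha\in C(I)\mid\|\alpha\|_\infty<1,\ \alpha(t_0)>g(t_0,x_0)\}.$$

Along a process $(x,u)$ of this system we write

$$A=(f_0+Bu)_x,\quad\ell=L_x,\quad a=g_x,\quad\pi=\nabla\psi(x(T)),\quad b=Be,\quad\theta=\langle L_u,e\rangle.$$

A feasible $u$ is *classical for $\alpha$* if there is a positive measure $\mu$, carried by $\{t\mid g(t,x(t))=\alpha(t)\}$, such that the solution of

$$q(t)=-\pi-\int_t^T(\ell-A^*q)\,ds-\int_{(t,T]}a\,d\mu\tag{5}$$

satisfies $B^*q=L_u$ a.e. By (R2), the last equality is the maximum condition for $\langle q,f_0+Bu\rangle-L$. So this is the normal maximum principle with classical derivatives.

We record three consequences of (R1) and (R2).

- $J(u)\ge\gamma\|u\|_2^2-K(1+\|u\|_2)$.
- Weak convergence of controls in $L^2$ implies uniform convergence of states.
- $J-\gamma\|\cdot\|_2^2$ is sequentially weakly lower semicontinuous. Hence $u_i\rightharpoonup u$ and $\limsup J(u_i)\le J(u)$ imply $u_i\to u$ in $L^2$.

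Let $\Omega$ be a closed ball of $C(I;\mathbf R^n)$, or the whole space. Denote by $V(\alpha)$ and $\mathcal S(\alpha)$ the value and the set of optimal controls of $Q(\alpha)$ under the additional restriction $x\in\Omega$. By the above, $\mathcal S(\alpha)\ne\emptyset$ if this problem is feasible. Set

$$O_\Omega=\{\alpha\in\mathcal A\mid\mathcal S(\alpha)\ne\emptyset\text{ and all its trajectories lie in }\operatorname{Int}\Omega\}.$$

LEMMA 2.4. *The set $O_\Omega$ is open and $V$ is continuous on it. If $\alpha_i\to\alpha\in O_\Omega$ and $u_i\in\mathcal S(\alpha_i)$, then a subsequence of $u_i$ converges in $L^2$ to an element of $\mathcal S(\alpha)$.*

*Proof.* Let $u\in\mathcal S(\alpha)$. We approximate it by strictly feasible controls. Put

$$Y(t)=s(\exp(\Lambda(t-t_0))-1),\qquad u_s=u-Y'e(t,x),\qquad z=x_s-x+Yb,$$

where $x_s$ is the trajectory of $u_s$. Then $z(t_0)=0$ and $|z'|\le K(1+|u|+|u_s|)(|z|+Y)$. As soon as $\|u_s-u\|_2\le1$, we obtain

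$$|z(t)|\le K\|Y\|_{L^2(t_0,t)}\le K\Lambda^{-1/2}Y(t)$$

with $K$ independent of $\Lambda$.

Fix $\Lambda$ large and let $s>0$ be small. Where $g(t,x(t))\ge-3/2$, (R3) and the mean value theorem give $g(t,x_s)\le g(t,x)-Y/2$. At the other times $g(t,x_s)<-1$. Since the constraint is inactive at $t_0$, we have $g(t,x_s)<\alpha$ on $I$. Also $x_s\in\Omega$, and $J(u_s)\to J(u)$ as $s\to0$.

It follows that $\limsup V(\alpha_i)\le V(\alpha)$. The $u_i$ are thus bounded in $L^2$. A weak cluster point is feasible for $\alpha$, hence optimal, and the convergence to it is strong. All the assertions follow. □

LEMMA 2.5. *Each point of $O_\Omega$ has an open neighborhood $O\subset O_\Omega$ with the following properties.*

a) *For a dense set of $\alpha\in O$, every $u\in\mathcal S(\alpha)$ is classical for $\alpha$.*

b) *There is $K$ such that, for all $\alpha\in O$ and $u\in\mathcal S(\alpha)$, we have $\|u\|_\infty\le K$, and $\theta$ has a representative whose supremum norm and variation are at most $K$.*

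*Proof.* Choose $O$ so that $V$ is bounded on it. The controls with $J\le\sup_OV$ are bounded in $L^2$, and their trajectories are equicontinuous. After shrinking $O$, there is $t_1>t_0$ such that all these trajectories satisfy $g<\alpha$ on $[t_0,t_1]$, for all $\alpha\in O$.

Fix $\alpha\in O$, $u\in\mathcal S(\alpha)$ and $\kappa\in\{0,1\}$. Let $(x_i,v_i)$ minimize

$$J(v)+\kappa\|v-u\|_2^2+i\int_I\big((g(t,x)-\alpha)^+\big)^2dt\tag{6}$$

subject only to the dynamics and to $x\in\Omega$. The minimum is at most $V(\alpha)$. By equicontinuity, $\alpha_i=\max(\alpha,g(\cdot,x_i))$ converges uniformly to $\alpha$.

At a minimizer $v$ of (6) whose trajectory is interior to $\Omega$, dominated convergence allows us to differentiate in all bounded directions. This gives (5) with

$$\mu=2i\,(g(t,x)-\alpha)^+dt,\qquad B^*q=L_u+2\kappa(v-u).\tag{7}$$

a) Take $\kappa=0$ and $i$ so large that $\alpha_i\in O$. Any $v\in\mathcal S(\alpha_i)$ satisfies $J(v)\le J(v_i)$ and $(g(t,x)-\alpha)^+\le\alpha_i-\alpha$. Hence $v$ also minimizes (6), and the last inequality is an equality. By (7), $v$ is classical for $\alpha_i$.

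b) Take $\kappa=1$. Weak cluster points of $v_i$ are feasible for $\alpha$, so $\liminf J(v_i)\ge V(\alpha)$. Thus $v_i\to u$ in $L^2$, and (7) applies to $v_i$ for large $i$. Call its multipliers $q_i,\mu_i$.

The functions $k_i=1+|v_i|+|u|$ are bounded in $L^2$. Along $(x_i,v_i)$ we have $|A|+|b'|+|\langle q_i,b\rangle|\le Kk_i$ a.e., and $\langle a,b\rangle\ge1$ $\mu_i$-a.e. Integrating $d\langle q_i,b\rangle$ over $(t,T]$ and then using (5), we find

$$\mu_i((t,T])+|q_i(t)|\le Kk_i(t)+K\int_t^Tk_i|q_i|\,ds\quad\text{a.e.}$$

Multiply by $k_i$ and apply Gronwall's lemma. This bounds $\int_Ik_i|q_i|$. Choosing $t<t_1$ with $k_i(t)\le K$, we bound $\|\mu_i\|$. Then (5) bounds the supremum norm and the variation of $q_i$. All these bounds depend only on $O$.

By Helly's theorem, $L_u=B^*q$ a.e. along $(x,u)$, for a function $q$ with the same bounds. Strong convexity now bounds $\|u\|_\infty$. Hence $b$ is uniformly Lipschitz, and $\theta=\langle q,b\rangle$ has the required property. □

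LEMMA 2.6. *Give $Z=\{(\alpha,u)\mid\alpha\in O,\ u\in\mathcal S(\alpha)\}$ the topology of $C(I)\times L^2$. The pairs for which $u$ is classical for $\alpha$ form a $G_\delta$ subset of $Z$.*

*Proof.* Step 1: the only possible multiplier. Let $\chi:\mathbf R\to[0,1]$ be continuous, equal to $1$ on $[-1,1]$ and supported in $(-3/2,3/2)$. For $(\alpha,u)\in Z$, take $\theta$ right continuous on $[t_0,T)$ and put $\theta(T)=-\langle\pi,b(T)\rangle$. Consider (5) together with the equation

$$d\mu=\frac{\chi(g(t,x))}{\langle a,b\rangle}\Big(d\theta-\big[\langle\ell-A^*q,b\rangle+\langle q,b'\rangle\big]dt\Big)\quad\text{on }(t_0,T].\tag{8}$$

The quotient is $0$ where its numerator is $0$. Substitution in (5) gives a linear Volterra equation for $q$ with bounded data. So (5), (8) have a unique solution $(q,\mu)$, with $\mu$ a signed measure.

A classical multiplier solves this system, because $\langle q,b\rangle=\theta$ and $\chi(g)=1$ $\mu$-a.e. Let $\phi_2,\phi_3,\dots$ be dense among the nonnegative continuous functions vanishing at $t_0$. In terms of the solution of (5), (8), define on $Z$

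$$F_0=-\|B^*q-L_u\|_1,\qquad F_1=-\int(t-t_0)(\alpha-g(t,x))\,d\mu,\qquad F_j=\int\phi_j\,d\mu.$$

Then $u$ is classical for $\alpha$ if and only if $F_j(\alpha,u)\ge0$ for all $j\ge0$. It suffices to show that each $F_j$ is a pointwise limit of continuous functions $F_j^k$, since then

$$\{F_j\ge0\}=\bigcap_N\bigcup_{k\ge N}\{F_j^k>-1/N\}.$$

Step 2: approximation. Mollify $\psi,L,f_0,B,g$ in $x$ at scale $1/k$. The $x$-derivatives of the mollified functions are continuous and uniformly bounded. They converge to the original derivatives at *every* point, because the data are differentiable at every point.

Keep $x,u,b$, $\chi(g)$ and $\theta|_{[t_0,T)}$ unchanged. Replace $A,\ell,a,\pi$ in (5), (8) and $\theta(T)$ by the mollified derivatives $A^k,\ell^k,a^k,\pi^k$. For $k$ large, independently of the point of $Z$, (R3) gives $\langle a^k,b\rangle\ge1/2$ wherever $|g|\le3/2$. We obtain solutions $(q^k,\mu^k)$ and functions $F_j^k$.

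For fixed $(\alpha,u)$, apply dominated convergence with respect to $dt$ and $|d\theta|$. The free term of the Volterra equation converges uniformly, and its coefficient converges in $L^1$. Therefore $q^k\to q$ uniformly and $\mu^k\to\mu$ in norm. Thus $F_j^k\to F_j$.

Step 3: continuity. Fix $k$ and let $(\alpha_i,u_i)\to(\alpha,u)$ in $Z$. Then:

- $a_i^k$, $b_i$ and the quotient in (8) converge uniformly;
- $A_i^k$, $\ell_i^k$, $L_u(t,x_i,u_i)$ and $\theta_i$ converge in $L^1$;
- $\pi_i^k$ and $\theta_i(T)$ converge.

By Lemma 2.5 b), $b_i'\to b'$ weakly* in $L^\infty$,  and $d\theta_i\to d\theta$ against continuous functions vanishing at $t_0$. The same lemma and Gronwall's lemma bound $q_i^k$ in $BV$ and $\mu_i^k$ in norm.

Along a subsequence, $q_i^k$ converges in $L^1$ and $\mu_i^k$ converges against those test functions. The limit solves the mollified system at $(\alpha,u)$. By uniqueness it is $(q^k,\mu^k)$. Hence $F_j^k$ is continuous. □

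The last lemma serves for the counterexample.

LEMMA 2.7. *There is an everywhere differentiable Lipschitz function $\varphi\ge0$ on $\mathbf R^2$ with $\varphi(t,0)=0$ and $\nabla\varphi(t,0)=0$ for all $t$, which has the following property. If $0<z\le8^{-11}$ and $\eta\in H^1(0,1)$ satisfies $\eta\ge\varphi(\cdot,z)$, then*

$$\int_0^1(\eta'^2+\eta)\,dt\ge z/4.$$

*Proof.* For $k\ge11$, divide $[0,1]$ into $4^k$ equal intervals. Let $P_k$ consist of those midpoints whose distance to $P_i$ is at least $2\cdot6^{-i}$ for all $11\le i<k$. The number of discarded midpoints is at most

$$\sum_{i=11}^{k-1}4^i(4\cdot6^{-i}4^k+1)\le4^k\big(12(2/3)^{11}+1/3\big)\le4^k/2.$$

The intervals $(\tau-6^{-k},\tau+6^{-k})$, for $k\ge11$ and $\tau\in P_k$, are pairwise disjoint.

Choose $\chi\in C_c^\infty(-1,1)$ and $\zeta\in C_c^\infty(0,2)$ with values in $[0,1]$, such that $\chi(0)=1$ and $\zeta=1$ on $[1/8,1]$. Set

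$$\varphi(t,z)=\sum_{k\ge11}\sum_{\tau\in P_k}8^{-k}\chi(8^k(t-\tau))\,\zeta(8^kz).$$

Off the axis $z=0$ the sum is locally finite and has bounded gradient.

Fix $t$. Apart from at most one term, a term of level $k$ is supported at distance at least $6^{-k}-8^{-k}$ from $(t,0)$, and its size is at most $8^{-k}$. Each individual term vanishes near the axis. Hence $\varphi$ is differentiable at $(t,0)$, with zero gradient.

Let $8^{-k-1}<z\le8^{-k}$ and $\delta=4^{-k}$. For $\tau\in P_k$ we have $\eta(\tau)\ge8^{-k}$. On the interval of length $\delta$ centered at $\tau$, either $\eta\ge8^{-k}/2$ throughout, or

$$\int\eta'^2\ge8^{-2k}/(2\delta)\ge\delta\,8^{-k}/2.$$

In both cases this interval contributes at least $\delta\,8^{-k}/2$. There are at least $1/(2\delta)$ such intervals. □

## 3. Main results

We begin with problem (1). The following form of Fermat's rule replaces Propositions 2.1 and 3.1 of [9].

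PROPOSITION 3.1. *Let $(\bar x,\bar u)$ be stationary and let $\Gamma$ be a generator of $g$. If $w\in\mathcal W$ satisfies*

$$\sigma(t,w(t))<0\qquad\forall t\in S,\tag{9}$$

*then $\langle\nabla\psi(\bar x(T)),w(T)\rangle\ge0$.*

*Proof.* It suffices to show that the arcs $x_h$ of Lemma 2.3 are feasible for small $h$. Otherwise $g(t_i,x_{h_i}(t_i))>0$ for some $h_i\to0$ and $t_i\to t$. Then $t\in S$ and

$$x_{h_i}(t_i)=\bar x(t_i)+h_iw(t)+o(h_i).$$

Since $g_x$ is bounded and $g(t_i,\bar x(t_i))\le0$, (2) yields $\sigma(t,w(t))\ge0$. This contradicts (9). □

THEOREM 3.2. *Assume* i)–iv) *and let $(\bar x,\bar u)$ be stationary. Then there is a $\Gamma$-multiplier for every generator $\Gamma$ of $g$. It can be taken normal if* (9) *holds for some $w\in\mathcal W$. Moreover, $\Gamma$ can be chosen so that $\Gamma(t)=\{g_x(t,\bar x(t))\}$ on a dense $G_\delta$ subset of $I$.*

*Proof.* Let $X$ be the compact set $\{(t,\xi)\mid t\in S,\ \xi\in\Gamma(t)\}$, with an isolated point $*$ added. To $w\in\mathcal W$ associate the continuous function on $X$ equal to $\langle\xi,w(t)\rangle$ at $(t,\xi)$ and to $\langle\nabla\psi(\bar x(T)),w(T)\rangle$ at $*$.

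These functions form a convex set. By Proposition 3.1, it misses the open cone of strictly negative functions. So some probability measure on $X$ gives all of them a nonnegative integral.

Let $c$ be the mass of $*$. Let $\mu$ be the $t$-marginal of the rest, and let $\nu(t)\in\Gamma(t)$ be the barycenter of the conditional measure at $t$. Define $p,q$ by the first line of (3). Then the right side of (4) is nonnegative for $y\in\mathcal W$. Varying the initial point gives the transversality condition. Varying the control gives the maximum condition, by measurable selection.

If $c=0$, then $\mu\ne0$ and $\int\langle\nu,w\rangle\,d\mu\ge0$ on $\mathcal W$, which excludes (9). The last assertion follows from Lemma 2.2. □

We now show that thinness is the only restriction. The constraints constructed below depend neither on the control system nor on the cost.

THEOREM 3.3. *Let $\bar x$ be a Lipschitz arc, $S\subset I$ a nonempty closed set, $\Gamma$ a thin field, and $a$ a selection of $\Gamma$ of the first Baire class. There is $g\in\mathcal D$ such that $g(t,\bar x(t))\le0$ with equality exactly on $S$, $g_x(t,\bar x(t))=a(t)$ on $I$, and $\Gamma$ is the smallest generator of $g$. It can be chosen to have either one of the following properties, where $y=x-\bar x$.*

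a) *For each $M$, every $M$-Lipschitz arc $x$ with $g(t,x(t))\le0$ on $I$ and $\|y\|_\infty$ sufficiently small satisfies*

$$\sigma(t,y(t))\le0\qquad\forall t\in S.$$

b) *If $\bar x$ is everywhere differentiable: $g$ is Lipschitz and everywhere differentiable in $(t,x)$. There is $K$ such that, for each $\varepsilon>0$, every absolutely continuous $x$ with $g(t,x(t))\le0$ on $I$ and $\|y\|_\infty$ sufficiently small satisfies*

$$\sigma(t,y(t))\le K\int_{I\cap[t-\varepsilon,t+\varepsilon]}|y'|\,ds\qquad\forall t\in S.$$

*Proof.* Step 1: the data in time. Let $\tilde a_k$ be continuous functions converging pointwise to $a$. Take a partition of unity $(\lambda_l)$ subordinate to a cover of $I$ by intervals $E_l$ of length less than $1/k$. Let $\Pi_l$ be the projection onto $\overline{\operatorname{co}}\,\Gamma(E_l)$. Then

$$\Big|\sum_l\lambda_l\,\Pi_l\tilde a_k-a\Big|\le|\tilde a_k-a|.$$

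Smoothing these sums, we get smooth functions $a_k\to a$ pointwise, with

$$a_k(t)\in\operatorname{co}\Gamma(I\cap[t-1/k,t+1/k])+k^{-1}\mathbb B\qquad(k\ge2).$$

We put $a_1=0$.

Let $\mathcal P_k$ be the division of $I$ into $256^k$ closed intervals of equal length $\delta_k$. By induction on $k$, choose for each $\Delta\in\mathcal P_k$ a nondegenerate closed interval $\Delta'\subset\operatorname{Int}\Delta$ such that:

- its length is less than $\delta_{k+1}$;
- $\operatorname{diam}\Gamma<1/k$ on $\Delta'$;
- it misses the intervals chosen at level $k-1$.

This is possible because $\Gamma$ is thin and $\Delta$ meets at most one of the intervals chosen at level $k-1$, which is shorter than $\Delta$. Let $\chi_\Delta$ be smooth, with values in $[0,1]$, supported in $\Delta'$, and equal to $1$ at some point $s_\Delta$.

Finally choose positively homogeneous functions $\sigma_\Delta$, smooth off $0$ and with a common Lipschitz constant, such that

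$$\frac{|y|}k\le\sigma_\Delta(y)-\max_{t\in\Delta}\sigma(t,y)\le\frac{2|y|}k\qquad(\Delta\in\mathcal P_k).\tag{10}$$

They are obtained by smoothing on the unit sphere.

Step 2: the constraint. Let $0<r_{k+1}\le r_k/16$; these radii are specified in Step 4. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$\zeta_1(r)=\omega(r/r_2),\qquad\zeta_k(r)=\omega(r/r_{k+1})-\omega(r/r_k)\quad(k\ge2),$$

$$\hat\zeta_k(r)=\omega(4r/r_{k+1})\big(1-\omega(r/(2r_k))\big).$$

The $\zeta_k$ form a partition of unity on $(0,\infty)$. The function $\hat\zeta_k$ equals $1$ on $[r_{k+1}/2,2r_k]$, and $\hat\zeta_k\hat\zeta_l=0$ if $|k-l|\ge2$. Define

$$G_0(t,y)=\sum_k\zeta_k(|y|)\langle a_k(t),y\rangle,$$

$$G(t,y)=G_0(t,y)+\sum_k\sum_{\Delta\in\mathcal P_k}\chi_\Delta(t)\hat\zeta_k(|y|)\big(\sigma_\Delta(y)-G_0(t,y)\big).$$

At each point, at most one of the coefficients $\chi_\Delta\hat\zeta_k$ is nonzero. The function $G$ is smooth for $y\ne0$, $G_y$ is bounded there, and $|G|\le K|y|$.

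Let $\rho\ge0$ be smooth, vanish exactly on $S$, and satisfy $\rho\le r_{k+1}/(4k)$ within distance $\delta_k$ of $S$, for all $k$. A series of sufficiently small bumps supported off $S$ has these properties. Put

$$g(t,x)=G(t,x-\bar x(t))-\rho(t).$$

The value $G(t,y)$ is a convex combination of numbers $\langle a_k(t),y\rangle$ and $\sigma_\Delta(y)$ with $t\in\Delta'$. Their levels tend to infinity as $y\to0$.

If $t$ lies in infinitely many $\Delta'$, then $\Gamma(t)=\{a(t)\}$. By (10) and upper semicontinuity, the corresponding $\sigma_\Delta$ converge to $\langle a(t),\cdot\rangle$ uniformly on the sphere. If $t$ lies in finitely many, then $G(t,y)=G_0(t,y)$ for small $y$. In both cases

$$G(t,y)=\langle a(t),y\rangle+o(|y|).\tag{11}$$

Thus $g\in\mathcal D$, with the prescribed contact set and gradient.

Upper semicontinuity of $\Gamma$ also gives (2). Equality holds in (2): for $y\neq0$, take $t\in\Delta\in\mathcal P_k$, $s=s_\Delta$ and $h=r_k/|y|$. So $\Gamma$ is the smallest generator.

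Step 3: feasible arcs. Let $R$ bound the values of $\Gamma$, and let $x$ satisfy the constraint. Suppose that $t\in S$ and $r_{k+1}<|y(t)|\le r_k$. Choose $\Delta\in\mathcal P_k$ containing $t$, and put $s=s_\Delta$. We claim that

$$\sigma(t,y(t))\le2(R+1)|y(t)-y(s)|-\frac{|y(t)|}{4k}.\tag{12}$$

This is immediate if $|y(t)-y(s)|>|y(t)|/2$. Otherwise $\hat\zeta_k(|y(s)|)=1$, and the constraint at time $s$ gives

$$\sigma_\Delta(y(s))\le\rho(s)\le|y(t)|/(4k).$$

By (10), $\sigma(t,y(s))\le-|y(t)|/(4k)$, and (12) follows. Note that $|t-s|\le\delta_k$, and that $k$ is large when $\|y\|_\infty$ is small.

Step 4: the radii. For a), take $r_k=16^{-k}$. Then $k\delta_k/r_{k+1}\to0$. For $M$-Lipschitz arcs, the right side of (12) is therefore negative when $k$ is large.

For b), let $\Lambda_k$ bound the derivatives of the $a_l$ and $\chi_\Delta$ of level at most $k$. Choose the radii so that also $r_k\Lambda_{k+1}\le1/k$. Then $G_t$ is bounded and tends to $0$, uniformly in $t$, as $y\to0$. Together with (11), this shows that $G$ is Lipschitz and differentiable in $(t,y)$ everywhere. The same is then true of $g$ in $(t,x)$. The estimate in b) follows from (12). □

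COROLLARY 3.4. *Let $\bar x,S,\Gamma,a$ be as in Theorem* 3.3. *Let $(\bar x,\bar u)$, with $\bar x(t_0)\in C_0$, be a process of any problem satisfying* i)–iii). *Suppose that it has a normal $\Gamma$-multiplier. Then:*

a) *It is stationary under the constraint of Theorem* 3.3 a). *It is a local minimizer if, in addition, $\psi$ is convex and $f=A(t)x+f_1(t,u)$.*

b) *It is stationary under the constraint of Theorem* 3.3 b), *if $\bar x$ is everywhere differentiable and $\mu$ has no atoms.*

*Consequently, if* (9) *holds for some $w\in\mathcal W$, the following are equivalent:*

- *the process has a normal $\Gamma$-multiplier;*
- *it is feasible and stationary for some $g\in\mathcal D$ with contact set $S$, gradient $a$ and generator $\Gamma$.*

*Proof.* For a feasible process, write

$$y'=Ay+f(t,\bar x,u)-f(t,\bar x,\bar u)+r.$$

As in Lemma 2.3, $\|r\|_1=o(d)$, and $r=0$ in the linear case. By (3) and (4),

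$$\langle\nabla\psi(\bar x(T)),y(T)\rangle\ge-\int_S\sigma(t,y(t))\,d\mu-K\|r\|_1.$$

In case a) the integral is nonpositive. In case b) it is at most

$$K\sup_s\mu([s-\varepsilon,s+\varepsilon])\,\|y'\|_1,$$

and the supremum tends to $0$ with $\varepsilon$. This proves a) and b). The remaining implication is Theorem 3.2. □

REMARK. The direction $\nu$ may differ from that of the gradient at almost every time. Let $N_i$ be closed nowhere dense sets whose union has full measure in $I$. Put $\kappa=\sup_i2^{-i}\mathbf 1_{N_i}$, $S=I$, $a=(1,0,0)$ and $\Gamma(t)=\{1\}\times[0,\kappa(t)]\times\{0\}$. Minimize $x_3(T)$ subject to

$$x_1'=u_1,\quad x_2'=u_2,\quad x_3'=|u|^2-x_1-\kappa(t)x_2,\quad|u|\le1,\quad x(t_0)=0.$$

By Corollary 3.4 a), the zero process is a local minimizer under a constraint whose gradient along it is $a$. Every normal multiplier has $\nu\,d\mu=(1,\kappa,0)\,dt$ on $(t_0,T]$, and $\kappa>0$ a.e.

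We turn to the regular problem.

THEOREM 3.5. *Assume* (R1)–(R3). *There is a residual subset of $\mathcal A$, for the uniform norm, such that for each $\alpha$ in it, every global minimizer and every strict local minimizer of $Q(\alpha)$ is classical for $\alpha$.*

*Proof.* Fix $\Omega$, and let $O$ be as in Lemma 2.5. By Lemma 2.6, the set of classical pairs is the intersection of a sequence of open subsets $Z_N$ of $Z$. By Lemma 2.4, each set

$$O_N=\{\alpha\in O\mid(\alpha,u)\in Z_N\ \ \forall u\in\mathcal S(\alpha)\}$$

is open. It is dense in $O$ by Lemma 2.5 a). Countably many sets $O$ cover $O_\Omega$. Hence the set $M_\Omega$ of those $\alpha\in O_\Omega$ for which $\mathcal S(\alpha)$ has a nonclassical element is meager.

Let $\Omega$ range over the whole space and the balls with rational radius and center in a fixed countable dense set. Take $\alpha\in\mathcal A$ outside the union of the $M_\Omega$.

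The whole space accounts for the global minimizers. If $u$ is a strict local minimizer, one of the balls contains its trajectory in its interior and satisfies $\mathcal S(\alpha)=\{u\}$. Then $\alpha\in O_\Omega\setminus M_\Omega$, so $u$ is classical. □

The exceptional set can nevertheless contain all small smooth bounds.

THEOREM 3.6. *There is a problem satisfying* (R1)–(R3), *with linear dynamics in $\mathbf R^2$, convex quadratic cost, and $g$ Lipschitz and everywhere differentiable in $(t,x)$, which has the following property. For every $\alpha\in C^2(I)$ with $|\alpha|,|\alpha'|,|\alpha''|<1/8$, the problem $Q(\alpha)$ has a unique global minimizer, and $g_x$ is constant along it. This minimizer has no nontrivial multiplier with classical gradients, normal or abnormal.*

*Proof.* Let $I=[-1,2]$, $x=(y,z)$, $\varepsilon_0=8^{-11}$, and let $\varphi$ be given by Lemma 2.7. Consider

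$$\begin{array}{ll}\text{minimize}&-\varepsilon_0z(2)+\int_I\big(\tfrac12|u|^2+y\big)\,dt\\ \text{subject to}&y'=u_1,\quad z'=t^-u_2,\quad x(-1)=(1/8,0),\quad\varphi(t,z)-y\le\alpha(t).\end{array}$$

Hypothesis (R3) holds with $e=(-1,0)$.

There are $\tau_1\in(-1,0)$, $\tau_2\in(1,2]$ and a $C^1$ function $v\ge0$ such that

$$v=0\ \text{ on }[\tau_1,\tau_2],\qquad v''=1+\alpha''\ \text{ elsewhere},$$

$$v(-1)=1/8+\alpha(-1),\qquad v'(2)=\alpha'(2)^+.$$

Indeed, the last two equations determine $\tau_1$ and $\tau_2$, and $1+\alpha''>7/8$ places them in the stated intervals. If $\alpha'(2)\le0$, then $\tau_2=2$.

The arc $\bar x=(\bar y,0)$, where $\bar y=v-\alpha$, is feasible with control $\bar u=(\bar y',0)$. Along it $g_x=(-1,0)$.

For any feasible process put $\eta=y-\bar y$, and let $\zeta$ be the constant value of $z$ on $[0,2]$. Integration by parts gives

$$J(u)-J(\bar u)=\frac12\int_I(\eta'^2+u_2^2)\,dt+\int_{\tau_1}^{\tau_2}(1+\alpha'')\eta\,dt+\alpha'(2)^-\eta(2)-\varepsilon_0\zeta.$$

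We have $\eta\ge\varphi(t,z)\ge0$ on $[\tau_1,\tau_2]$. So all terms except possibly the last are nonnegative. There are three cases.

- If $\zeta\le0$, the difference is positive unless $u=\bar u$.
- If $0<\zeta\le\varepsilon_0$, it is at least $\zeta/8-\varepsilon_0\zeta>0$, by Lemma 2.7.
- If $\zeta>\varepsilon_0$, it is at least $3\zeta^2/2-\varepsilon_0\zeta>0$, because $\int_Iu_2^2\ge3\zeta^2$.

Thus $\bar u$ is the unique minimizer.

Suppose that $(c,q,\mu)$ is a multiplier with classical gradients. This means that (5) holds with $c\pi,c\ell$ in place of $\pi,\ell$, that $B^*q=cL_u$, and that $\mu$ is carried by the contact set. The second component of (5) gives $q_2=c\varepsilon_0$, while $t^-q_2=c\bar u_2=0$. Hence $c=0$. Then $q_1=c\bar u_1=0$, and the first component of (5) gives $\mu=0$ on $(-1,2]$. The constraint is inactive at $-1$, so $\mu=0$. □

The proof of Theorem 3.5 uses (R3) and the absence of control constraints to obtain (8). We do not know whether the theorem extends to control constraints or to state constraints of higher order.
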